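# Towards a Short Convergence Proof for AppAware: A Full-Update Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that the training algorithm of AppAware (Zhang *et al.*, WWW 2016) converges linearly in mean square. The setting is the original one: smooth, strongly convex component functions and a separable convex regularizer. The proof covers every mini-batch size, drawn with or without replacement, over an explicit range of step sizes. It applies one gradient inequality once, involves no function values, and has no auxiliary constant to tune. It recovers the published step size, rate, and leading constant whenever the sign condition that closes the published proof holds. Some restriction is necessary, because the published parameter rule also admits a quadratic problem on which the algorithm diverges in mean square.

**CCS Concepts**

•**Mathematics of computing** → **Convex optimization**

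**Keywords**

Linear Convergence; Variance Reduction; Coordinate Descent

## 1. INTRODUCTION

AppAware ranks query completions on a mobile device by using the apps that its owner has installed or recently opened [12]. Zhang *et al.* train it with a variant of SAGA [5] that samples a mini-batch and changes one coordinate per iteration. Their main result [12, Theorem 3.5] is that this algorithm can converge to the optimum at a linear rate. Their appendix supplies an explicit step size and bound.

**Known Theorem, Remaining Challenge.** The published proof extends the original SAGA analysis [5]. It builds a potential from function values, applies several convexity inequalities, and chooses three constants to control the signs of four coefficients.

Shorter analyses of SAGA are known [2, 6, 7, 8], and that of Condat and Richtárik [2] is general enough to include this algorithm. However, with one sample per iteration they certify the published rate only for step sizes below $1/(4L)$, where $L$ is the smoothness constant. The published step size approaches $1/(2L)$ on ill-conditioned problems. The challenge is to shorten the proof without losing the bound.

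**Our Approach.** We study an imaginary *full update*, which overwrites every coordinate and every stored point. Three lines show that it contracts a quadratic error. The real algorithm performs each overwrite with a known probability. Dividing each part of the error by that probability transfers the contraction to the real algorithm. The individual tools are classical and are credited in §5. Our contribution is an arrangement of them that needs no balancing of coefficients and keeps the published constants.

The results are as follows.

- Under the assumptions in §2, we prove linear convergence for every mini-batch size and an explicit range of step sizes (Theorem 3.3).
- We deduce the explicit bound of [12] wherever the closing sign condition of its proof holds (Corollary 3.4).
- We show that this bound is false for some parameters admitted in [12] (Example 1). The statement of [12, Theorem 3.5] is unaffected.

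## 2. ALGORITHM AND STEP SIZE

**Terminology.** The problem is to find

$$
w^*=\operatorname*{argmin}_{w\in\mathbb R^d}\;F(w)+R(w),\qquad F=\frac1n\sum_{c=1}^n f_c,\qquad R(w)=\sum_{j=1}^d r_j(w_j).
$$

Each $f_c$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu\le L$. Each $r_j$ is proper, closed, and convex. Norms are Euclidean, and $\operatorname{prox}(y)$ is the minimizer over $z$ of $R(z)+\|z-y\|^2/(2\eta)$, where $\eta>0$ is the step size.

Zhang *et al.* introduce $L$ for $\nabla F$, but their appendix uses it for each $\nabla f_c$, as we do. The existence of a linear rate does not depend on this reading. If $\nabla F$ is $L_F$-Lipschitz, convexity of the components makes every $\nabla f_c$ Lipschitz with constant $nL_F$.

A *mini-batch* $\mathcal B$ consists of $b$ uniform draws from $\{1,\dots,n\}$. The text of [12] specifies replacement, while its calculations use distinct indices, so we treat both schemes. In Table 1, $p$ is the probability that a given index occurs in $\mathcal B$, and $\sigma\le1$ is the variance factor of Lemma 3.1. For $n=1$, use the second row.

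**Table 1: Sampling constants**

| Draws | $p$ | $\sigma$ |
|---|---|---|
| Distinct | $b/n$ | $\dfrac{n-b}{b(n-1)}$ |
| Independent | $1-(1-1/n)^b$ | $1/b$ |

**Algorithm.** The state consists of an iterate $w$ and stored points $\phi_1,\dots,\phi_n$. The initial state is arbitrary, and we condition on it if it is random. One iteration of [12, §3.5.1] does the following.

I. Draw $\mathcal B$ and a uniform $j\in\{1,\dots,d\}$, independently of each other and of the past.

II. Replace $w_j$ by $\widehat w_j$, where

$$
\widehat w=\operatorname{prox}(w-\eta h),\qquad
h=\frac1b\sum_{c\in\mathcal B}\big[\nabla f_c(w)-\nabla f_c(\phi_c)\big]+\frac1n\sum_{c=1}^n\nabla f_c(\phi_c).
$$

III. For each $c\in\mathcal B$, replace $\phi_c$ by the value that $w$ had before Step II.

Sums over $\mathcal B$ count multiplicity. Since $R$ is separable, Step II needs only coordinate $j$ of $h$. A superscript $(t)$ marks the state after $t$ iterations.

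**The Published Bound.** For distinct draws and $1\le b<n$, Appendix A.3 of [12] takes

$$
\eta=\frac{b(n-1)}{2(L+n\mu)(n-b)}=\frac1{2\sigma(L+n\mu)} \tag{2.1}
$$

and admits every $b$ for which $\eta\mu<1$. With its constants written out, its conclusion is

$$
\mathbb E\|w^{(t)}-w^*\|^2\le\Big(1-\frac{\eta\mu}d\Big)^t\Big[\|w^{(0)}-w^*\|^2+\frac{2\eta(1-\eta\mu)}{pd}D_0\Big], \tag{2.2}
$$

where $D_0=\frac1n\sum_c\big[f_c(\phi_c^{(0)})-f_c(w^*)-\langle\nabla f_c(w^*),\phi_c^{(0)}-w^*\rangle\big]$.

The argument closes by asserting that a coefficient $\rho_4$ is nonpositive. After substitution of the constants chosen there, this assertion reads

$$
\rho_4=p\left[\frac{\eta L(1+\zeta^{-1})}{1-\eta\mu}-1\right]+\frac{\eta\mu}d\le0,\qquad \zeta=1+\frac{2n\mu}L. \tag{2.3}
$$

Neither (2.3) nor (2.2) follows from $\eta\mu<1$ alone.

**Example 1 (Large Mini-Batch and Divergence).** Let $n=4$, $b=3$, $d=2$, $R=0$, and $f_c(w)=(5w_1^2+w_2^2)/2$ for all $c$. Then $L=5$, $\mu=1$, and $w^*=0$. Rule (2.1) gives $\eta=1/2$, so $\eta\mu<1$. Given the current state, $\widehat w_1$ has mean $-\frac32w_1$, so its second moment is at least $\frac94w_1^2$. It replaces $w_1$ with probability $1/2$. Hence

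$$
\mathbb E\big[(w_1^{(t)})^2\big]\ge(13/8)^t\,(w_1^{(0)})^2,
$$

which diverges whenever $w_1^{(0)}\ne0$.

We therefore prove two things: linear convergence for every $b$ with a suitable step size, and the bound (2.2) wherever (2.3) holds.

## 3. FULL-UPDATE APPROACH

### 3.1 Design Overview

The full update replaces all of $w$ by $\widehat w$ and every $\phi_c$ by the old $w$. It still computes $\widehat w$ from a mini-batch. We show that it decreases the sum of the squared iterate error and a multiple of the mean squared error of the stored gradients. Neither $d$ nor $p$ enters this step.

The real update overwrites each coordinate with probability $1/d$ and each stored point with probability $p$. We therefore weight the two errors by $d$ and $1/p$. The expected change of the weighted sum under the real update then *equals* the expected change of the original sum under the full update.

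### 3.2 Problem Formulation

For a family of vectors $a=(a_1,\dots,a_n)$, write

$$
\bar a=\frac1n\sum_ca_c,\qquad a_{\mathcal B}=\frac1b\sum_{c\in\mathcal B}a_c,\qquad M(a)=\frac1n\sum_c\|a_c\|^2,
$$

and $\operatorname{Var}(a)=\frac1n\sum_c\|a_c-\bar a\|^2=M(a)-\|\bar a\|^2$. Table 2 lists the remaining symbols.

**Table 2: Main notations**

| Symbol | Description |
|---|---|
| $x=w-w^*$ | Error of the iterate |
| $u_c=\nabla f_c(w)-\nabla f_c(w^*)$ | Error of a fresh gradient |
| $v_c=\nabla f_c(\phi_c)-\nabla f_c(w^*)$ | Error of a stored gradient |
| $\ell=L+\mu,\quad\theta=2\sigma\eta\ell$ | Abbreviations |

The theorem relies on two textbook facts. First, $\operatorname{prox}$ is 1-Lipschitz and $w^*=\operatorname{prox}(w^*-\eta\nabla F(w^*))$ [11]. Second, a $\mu$-strongly convex function $f$ with an $L$-Lipschitz gradient satisfies

$$
\langle\nabla f(y)-\nabla f(z),y-z\rangle\ge\frac{\mu L}{L+\mu}\|y-z\|^2+\frac1{L+\mu}\|\nabla f(y)-\nabla f(z)\|^2
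$$

for all $y,z$ [10, Theorem 2.1.12]. Averaging this over the $f_c$ at $(y,z)=(w,w^*)$ and using $2L\ge\ell$ gives

$$
2\langle\bar u,x\rangle\ge\mu\|x\|^2+\frac2\ell M(u). \tag{3.1}
$$

### 3.3 Optimum and Convergence

Expectations in the two lemmas are over $\mathcal B$, with the state fixed. The first lemma is the classical formula for the variance of a sample mean.

**LEMMA 3.1.** *For either sampling scheme and any family $a$,*

$$
\mathbb E\,a_{\mathcal B}=\bar a,\qquad\mathbb E\|a_{\mathcal B}-\bar a\|^2=\sigma\operatorname{Var}(a).
$$

Appendix A.1 derives it directly. The second lemma says that the full update, which turns $v$ into $u$, contracts the error when $\theta<1$.

**LEMMA 3.2.** *If $\eta\ell\le1$ and $\theta\le1$, then*

$$
\mathbb E\|\widehat w-w^*\|^2+\frac\eta\ell M(u)\;\le\;(1-\eta\mu)\|x\|^2+\theta\,\frac\eta\ell M(v).
$$

See Appendix A.2. Weighting the two errors as in §3.1 yields the main result.

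**THEOREM 3.3.** *Under the assumptions of §2 and with either sampling scheme, suppose that $\eta\ell\le1$ and $\theta<1$. Put $\delta=\min\{\eta\mu/d,\;p(1-\theta)\}\in(0,1)$. Then for all $t\ge0$,*

$$
\mathbb E\|w^{(t)}-w^*\|^2\le(1-\delta)^t\Big[\|w^{(0)}-w^*\|^2+\frac{\eta}{\ell pd}M(v^{(0)})\Big].
$$

*In particular, every positive $\eta<1/(2(L+\mu))$ gives linear convergence for every mini-batch size.*

This establishes [12, Theorem 3.5] and is proved in Appendix A.3. The explicit bound follows by substitution, carried out in Appendix A.4.

**COROLLARY 3.4.** *Use distinct draws with $1\le b<n$ and the step size (2.1). If $\eta\ell<1$, then (2.2) holds. The condition $\eta\ell<1$ is met when $b=1$, and also whenever $\eta\mu<1$ and (2.3) hold.*

**REMARK 3.5 (CONVEX COMPONENTS).** *Suppose that the $f_c$ are only convex with $L$-Lipschitz gradients, and that $F$ is $\mu$-strongly convex. Then $\langle\bar u,x\rangle\ge\mu\|x\|^2$, and also $\langle\bar u,x\rangle\ge M(u)/L$ by [10, Theorem 2.1.5]. The sum of these is (3.1) with $\ell=2L$. Theorem 3.3 and its proof therefore hold in this setting with $2L$ in place of $L+\mu$.*

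## 4. EVALUATION

We compare the proof in Appendices A.1–A.3 with the three closest arguments.

- **The published proof [12], following [5].** It introduces a parameter $\zeta$ for Young's inequality, a potential weight $\kappa$, and a rate $\alpha$. It converts between gradient norms and function values, solves three coefficient equations, and must check a fourth sign. Our proof needs none of these steps, and its bound is at least as strong wherever that sign is correct.

- **The general framework [2].** Theorem 3 there includes the algorithm of §2 when two of its three families of random operators sample the mini-batch and the third samples the coordinate. Its step size, potential, and rate depend on a free parameter $\beta>1$ (called $b$ there). For one sample per iteration, it gives the factor $1-\eta\mu/d$ only if $\eta\le1/(L(1+\beta)^2)<1/(4L)$. This excludes (2.1) whenever $L\ge n\mu$. Our proof has no operator formalism or free parameter, and it includes that case.

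- **The short proof for plain SAGA [6], in the style of [8].** It treats one sample, full-vector updates, $R=0$, and $\eta=1/(6L)$. It passes through the objective gap by two separate convexity inequalities, and the step size is chosen to cancel that gap. Our proof uses one such inequality and never introduces the gap. The fresh-gradient term cancels for all admissible step sizes at once.

The last two analyses require strong convexity only of $F$, and Remark 3.5 covers that setting with the same proof. Our larger step sizes use the strong convexity of each component, which [12] assumes.

## 5. RELATED WORK

The gradient estimator is that of SAGA, due to Defazio *et al.* [5], as is the idea of a potential that combines the iterate with the stored points. Hofmann *et al.* [8] simplified the analysis for smooth problems and isolated the role of the refresh probability. Potentials built from squared errors of stored gradients appear in [2, 6, 7]. We take this type of potential, and the separation of fresh from stored errors, from that line of work.

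Weighting blocks by inverse activation probabilities is a standard device for random fixed-point iterations; see Combettes and Pesquet [1]. We apply it to the coordinates and the stored points together. The gradient inequality behind (3.1) has been used for other variance-reduced methods, including DIANA [9] and Point-SAGA [3]. Versions of Lemma 3.1 occur in both [2] and [12].

Coordinate variants of SAGA were also studied by Davis [4], who obtained convergence for step sizes below $1/(2L)$, and by Zhang and Gu [13], who considered nonuniform sampling. Zhu *et al.* [14] recently gave a short common analysis of SAG, SAGA, and IAG through bounds on delays. Their SAGA result is a high-probability bound for smooth problems, with a step size of order $1/(nL)$ up to a logarithm, so it does not yield (2.2).

## 6. CONCLUSION AND DISCUSSION

For smooth, strongly convex components and a separable convex regularizer, linear convergence of the AppAware algorithm follows from one inequality for the full update and one reweighting identity. The argument keeps the published constants wherever the published sign condition holds.

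It also suggests a correction to the parameter rule. With the step size (2.1), the mini-batch size should be chosen so that $\eta(L+\mu)<1$, since $\eta\mu<1$ is insufficient. We do not claim that the corrected range is the largest possible.

## APPENDIX

## A. THEORETICAL ANALYSIS

### A.1 Proof of Lemma 3.1

PROOF. Each draw is uniform, so $\mathbb E\,a_{\mathcal B}=\bar a$. Subtracting $\bar a$, assume that $\bar a=0$, and expand $\mathbb E\|\sum_{c\in\mathcal B}a_c\|^2$. Each of the $b$ diagonal terms equals $\operatorname{Var}(a)$.

For independent draws, the cross terms vanish. For distinct draws, given that one draw is $c$, the vector at any other draw has mean $-a_c/(n-1)$. Each of the $b(b-1)$ cross terms is then $-\operatorname{Var}(a)/(n-1)$. Dividing by $b^2$ gives the two values of $\sigma$. □

### A.2 Proof of Lemma 3.2

PROOF. We have $h-\nabla F(w^*)=(u-v)_{\mathcal B}+\bar v$. By Lemma 3.1, this vector has mean $\bar u$ and variance $\sigma\operatorname{Var}(u-v)$. The properties of $\operatorname{prox}$ give $\|\widehat w-w^*\|\le\|x-\eta(h-\nabla F(w^*))\|$. Therefore

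$$
\begin{aligned}
\mathbb E\|\widehat w-w^*\|^2
&\le\|x-\eta\bar u\|^2+\sigma\eta^2\operatorname{Var}(u-v)\\
&\le\|x\|^2-2\eta\langle\bar u,x\rangle+\frac\eta\ell\Big[\|\bar u\|^2+\operatorname{Var}(u)+\theta M(v)\Big]\\
&\le(1-\eta\mu)\|x\|^2+\frac\eta\ell\Big[\theta M(v)-M(u)\Big].
\end{aligned}
$$

The second line uses $\operatorname{Var}(u-v)\le2\operatorname{Var}(u)+2M(v)$, together with $\eta^2\le\eta/\ell$ and $2\sigma\eta^2=\theta\eta/\ell\le\eta/\ell$. The third uses $\|\bar u\|^2+\operatorname{Var}(u)=M(u)$ and (3.1). □

### A.3 Proof of Theorem 3.3

PROOF. Let

$$
V=d\,\|x\|^2+\frac1p\cdot\frac\eta\ell M(v),
$$

and let $V^+$ be its value after one iteration. Each $w_j$ becomes $\widehat w_j$ with probability $1/d$, independently of $\mathcal B$. Each $v_c$ becomes $u_c$ with probability $p$. Conditionally on the current state, linearity of expectation and then Lemma 3.2 give

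$$
\begin{aligned}
\mathbb EV^+-V&=\mathbb E\|\widehat w-w^*\|^2-\|x\|^2+\frac\eta\ell\big[M(u)-M(v)\big]\\
&\le-\eta\mu\|x\|^2-(1-\theta)\frac\eta\ell M(v)\;\le\;-\delta V.
\end{aligned}
$$

Hence $d\,\mathbb E\|w^{(t)}-w^*\|^2\le\mathbb EV^{(t)}\le(1-\delta)^tV^{(0)}$, which is the stated bound. The last assertion follows from $\sigma\le1$. □

### A.4 Proof of Corollary 3.4

PROOF. *Rate.* With (2.1), we have $\theta=(L+\mu)/(L+n\mu)<1$, so Theorem 3.3 applies. Since $p\sigma(n-1)=1-p$,

$$
p(1-\theta)=\frac{p(n-1)\mu}{L+n\mu}=2(1-p)\eta\mu.
$$

From $L\ge\mu$ we get $\theta\ge2/(n+1)$, and from $\eta\ell<1$ we get $\theta<2\sigma$. Thus $\sigma>1/(n+1)$, which rearranges to $2b<n+1$. So $p\le1/2$, and therefore $\delta=\eta\mu/d$.

*Leading constant.* A convex function $f$ with an $L$-Lipschitz gradient satisfies

$$
\|\nabla f(y)-\nabla f(z)\|^2\le2L\big[f(y)-f(z)-\langle\nabla f(z),y-z\rangle\big]
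$$

for all $y,z$ [10, Theorem 2.1.5]. Hence $M(v^{(0)})\le2LD_0$. Also $L/\ell=1-\mu/\ell\le1-\eta\mu$. Substituting both into Theorem 3.3 gives (2.2).

*Range.* If $b=1$, then $\sigma=1$ and $\eta\ell=\theta/2<1$. If $\eta\mu<1$ and (2.3) holds, the bracket in (2.3) is negative. Then $\eta L<1-\eta\mu$, that is, $\eta\ell<1$. □

## 7. REFERENCES

[1] P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM Journal on Optimization*, 25(2), 2015. Part II: Mean-square and linear convergence, arXiv:1704.08083, 2017.

[2] L. Condat and P. Richtárik. MURANA: A generic framework for stochastic variance-reduced optimization. In *Mathematical and Scientific Machine Learning (MSML)*, 2022. arXiv:2106.03056.

[3] L. Condat and P. Richtárik. A simple linear convergence analysis of the Point-SAGA algorithm. arXiv:2405.19951, 2024.

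[4] D. Davis. SMART: The stochastic monotone aggregated root-finding algorithm. arXiv:1601.00698, 2016.

[5] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In *Advances in Neural Information Processing Systems (NIPS)*, 2014.

[6] K. Fareed and A. Lodhi. Variance reduction note 6: The convergence of SAGA. arXiv:2611.33782, 2026.

[7] E. Gorbunov, F. Hanzely, and P. Richtárik. A unified theory of SGD: Variance reduction, sampling, quantization and coordinate descent. In *International Conference on Artificial Intelligence and Statistics (AISTATS)*, 2020.

[8] T. Hofmann, A. Lucchi, S. Lacoste-Julien, and B. McWilliams. Variance reduced stochastic gradient descent with neighbors. In *Advances in Neural Information Processing Systems (NIPS)*, 2015.

[9] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.

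[10] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[11] N. Parikh and S. Boyd. Proximal algorithms. *Foundations and Trends in Optimization*, 1(3), 2014.

[12] A. Zhang, A. Goyal, R. Baeza-Yates, Y. Chang, J. Han, C. A. Gunter, and H. Deng. Towards mobile query auto-completion: An efficient mobile application-aware approach. In *International Conference on World Wide Web (WWW)*, 2016.

[13] A. Zhang and Q. Gu. Accelerated stochastic block coordinate descent with optimal sampling. In *ACM SIGKDD International Conference on Knowledge Discovery and Data Mining (KDD)*, 2016.

[14] F. Zhu, R. W. Heath Jr., and A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. In *International Conference on Machine Learning (ICML)*, 2026. arXiv:2602.05304.
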